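# Few intervention targets suffice: recovering sparse, tree-like linear feedback networks with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance across environments identifies a linear structural equation under hidden confounding and feedback if every predictor is perturbed. In large systems only a small share of the $p$ variables can be perturbed. We show that for broad classes of sparse networks a very small share is enough.

First, consider almost any graph in which every variable has $d\ge3$ parents and $d$ children. Let the weights be independent, with bounded densities, and let the weight matrix be a contraction. Then observational data and one additive intervention on any $d+2$ variables recover the equations of all other variables, from polynomially many samples. Fewer than $d$ targets never suffice.

Second, consider stable, locally tree-like networks of bounded degree, with at least two parents per variable and no short cycles. Here $O(\log p)$ random targets suffice for all weights whose magnitudes are bounded away from zero and lie below a constant smaller than one. If the path weights of such a network follow a power law with exponent $\alpha$, then for $k\gtrsim\log p$ random targets the necessary and sufficient sample size is $(p/k)^{2/\alpha}p^{o(1)}$. The estimator does not use the graph, the targets or the values of the intervention.

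## 1 Introduction

Data from several environments can reveal causal relations that observational data leave undetermined (Peters et al., 2016). The causal Dantzig of Rothenhäusler et al. (2019) does this for linear models under additive interventions. It subtracts the Gram matrices of two environments, which removes the contribution of hidden variables, and it tolerates feedback. The price is stated in their Theorem 2: without further restrictions, an equation is identifiable if and only if every predictor is the target of an intervention.

Their application asks for much more. It has deletions of 1,479 out of 6,170 genes, and the task is to predict the effects of deletions that were not seen. They suggest that sparsity can close this gap and verify this for a model with block structure. Two questions remain:

(i) How many variables of a large sparse network must be perturbed in order to learn the equations of the others?

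(ii) How many additional samples does one need when fewer variables are perturbed?

We answer both for networks that look locally like trees, as sparse random graphs do. For random regular graphs with random contractive weights, the answer to (i) is a constant (Theorem 2). For stable tree-like networks with arbitrary weights in a fixed range, it is at most logarithmic in $p$, apart from variables that have fewer than two parents or lie on short cycles (Theorem 3). If there are no such variables and path weights follow a power law with exponent $\alpha$, the answer to (ii) is

$$n=(p/k)^{2/\alpha}\,p^{o(1)}$$

for $k\gtrsim\log p$ random targets (Theorem 4). Above this threshold all unperturbed equations can be recovered at once. Below it, in the Gaussian model, no prespecified coefficient can be estimated consistently, even if all the others are known.

### 1.1 Setting and notation

Let $A\in\mathbb R^{p\times p}$ have zero diagonal, and suppose that $B=(\mathrm{Id}-A)^{-1}$ exists. The graph has an edge $i\to j$ with weight $A_{ji}$ whenever $A_{ji}\ne0$. Cycles are allowed. Every variable has at most $d$ parents, where $d\ge2$ is known.

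The *family* of $j$ is $F_j=\{j\}\cup\mathrm{pa}(j)$. It is the support of $r_j$, the $j$-th row of $\mathrm{Id}-A$, which we treat as a column vector. We observe $n$ i.i.d. samples from each of two environments,

$$X^0=AX^0+\eta,\qquad X^1=AX^1+\eta+\delta .$$

The coordinates of $\eta$ may be dependent in any way, which accounts for hidden variables.

**Assumption 1.** We have $\mathbb E\eta=0$ and $\mathrm{Cov}(\eta,\delta)=0$. The intervention $\delta$ vanishes outside a set $K$ of *targets*. For $\Gamma=\mathbb E\,\delta\delta^t$, the block $\Gamma_{K,K}$ is invertible, and the absolute row sums of its inverse are at most $C_0$. Each coordinate of $X^0$ and $X^1$ has sub-Gaussian norm at most $C_0$.

An example of such an intervention is independent standard Gaussian noise added to each target. When $A$ or $K$ is random, the assumption is made conditionally on them.

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $e_j$ for unit vectors. We assume $p>d$. Constants $C,C_1,C_2,\dots$ depend only on $d$ and on the constants in the assumptions and in the tuning parameter. The value of $C$ may change between occurrences.

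### 1.2 Relation to other work

General designs for cyclic linear models make every variable a target in some experiment (Hyttinen et al., 2012). This remains so for the designs with $O(\log p)$ experiments analysed by Hütter and Rigollet (2020). We count targets, not experiments.

The closest work is Pfister and Peters (2022). They show that a sparse causal effect can be identified with as few instruments as the response has parents. They also give a criterion in terms of disjoint paths, for generic weights, acyclic graphs and a childless response. Theorem 1 is a quantitative version of that idea for whole networks with feedback. Their consistency result, and those of Schur et al. (2026), keep the number of covariates fixed and so do not address (ii).

Sparse reconstruction from perturbations has also been studied in systems biology (Hayden et al., 2016; Wai et al., 2016). Wai et al. use an expansion condition, which they illustrate by designs where every gene is regulated directly by targets. In our setting most variables are far from all targets. We know of no earlier polynomial sample bound for a bounded number of targets, and of no sharp trade-off between targets and samples.

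Several tools are borrowed:

- the link between generic ranks and disjoint paths (van der Woude, 1991);
- the hitting property of random sets (Haussler and Welzl, 1987);
- counting unique neighbours (Sipser and Spielman, 1996);
- identifying a graph from the sparsest vectors of a subspace (Anandkumar et al., 2013);
- the additive martingale of a branching random walk (Biggins, 1977).

The main new ingredient is Lemma 5, which bounds from both sides how fast the total effects on a sparse residual spread through the network.

### 1.3 Overview

Section 2 describes the invariant equations and defines the estimator. Section 3 treats a constant number of targets. Section 4 treats random targets and the trade-off with the sample size. Section 5 contains practical remarks and Section 6 a discussion. Proofs are collected in the Appendix.

## 2 Inner-product invariance with few targets

### 2.1 Invariant equations

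The Gram-shift matrix is

$$G=\mathbb E\,X^1(X^1)^t-\mathbb E\,X^0(X^0)^t=B\Gamma B^t,$$

and $\hat G$ denotes its empirical version. A vector $w$ represents a candidate equation with residual $w^tX$. We call $w$ *invariant* if $Gw=0$, and *sparse* if it has at most $d+1$ nonzero entries. Throughout, we put

$$c=B^tw,\qquad S(\tau)=\{l:|c_l|\ge\tau\}.$$

The entry $c_l$ is the total effect on the residual of a unit shift of variable $l$. We have

$$w=\sum_lc_lr_l,\qquad(\mathrm{Id}-A)Gw=\Gamma c. \tag{1}$$

Hence $w$ is invariant exactly when $c$ vanishes on $K$. The invariant vectors form a space of dimension $p-|K|$, spanned by the true equations of the unperturbed variables. Our task is to find this particular basis. Minimizing the $\ell_1$-norm does not find it.

**Proposition 1.** *Suppose that Assumption 1 holds and that all absolute row sums of $A$ are smaller than one. Let $j\notin K$. Every solution of the population regularized causal Dantzig,*

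$$\min\|\beta\|_1\quad\text{subject to}\quad\beta_j=0,\qquad\big(G(e_j-\beta)\big)_i=0\ \text{ for all }i\ne j,$$

*is supported in $K$.*

So in this regime the method never selects an unperturbed parent. Sparse invariant equations do carry information about unperturbed variables, whatever the graph.

**Proposition 2.** *Let $K$ contain a uniformly random set of $k$ variables, and put*

$$m=(3d+6)\,\frac pk\,\log(p+1).$$

*With probability at least $1-1/p$, the following holds for all sparse $w$ and all $\tau>0$: if $S(\tau)\cap K=\emptyset$, then $|S(\tau)|<m$.*

In particular, the residual of a sparse invariant equation is unaffected by shifts of all but fewer than $m$ variables. The predictive guarantee of Rothenhäusler et al. (2019, Theorem 3) covers only shifts of the targets.

### 2.2 The estimator

Let $\lambda=C_\lambda\sqrt{\log(p)/n}$, where $C_\lambda$ is sufficiently large in terms of $d$ and $C_0$.

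1. For each nonempty set $T$ of at most $d+1$ variables, let $\hat w^T$ minimize $\|\hat Gw\|_\infty$ over all $w$ supported in $T$ with $\|w\|_\infty=1$. Say that $T$ *passes* if the minimum is at most $\lambda$.
2. Go through the passing sets in order of increasing size. Keep a set unless it shares two or more variables with a strictly smaller set that was kept.
3. For each kept set $T$, choose $j$ with $|\hat w^T_j|=1$. Report that $j$ has parents $T\setminus\{j\}$, with coefficients $\hat A_{ji}=-\hat w_i^T/\hat w_j^T$.

Step 1 consists of $O(p^{d+1})$ linear programs, one for each $T$ and each choice of a coordinate equal to one.

**Definition 1.** The estimator *recovers the network to accuracy $\Delta$* if it reports exactly one equation for each $j\notin K$ and no others, all reported parent sets are correct, and all coefficient errors are at most $\Delta$.

## 3 A constant number of targets

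### 3.1 Arbitrary graphs

For a set $T$, let $\ell(T)$ be the smallest total number of edges in $|T|$ vertex-disjoint directed paths from $K$ to $T$. Paths of length zero are allowed, and $\ell(T)=\infty$ if no such paths exist. Let $\ell^*$ be the maximum of $\ell(T)$ over all $T$ with $|T|\le d+1$, other than the families $F_j$ with $j\notin K$.

**Theorem 1.** *Fix a graph and a set $K$ such that every variable outside $K$ has exactly $d$ parents and $\ell^*<\infty$. Let the edge weights be independent with densities bounded by $C_0$, and let $\|A\|\le\rho<1$ almost surely. Suppose that Assumption 1 holds and that*

$$\Delta:=C\,p^{2d+4}e^{C\ell^*}\sqrt{\log(p)/n}\le1 .$$

*Then, with probability at least $1-2/p$ over the weights and the sample, the estimator recovers the network to accuracy $\Delta$.*

Polynomially many samples are therefore enough whenever $\ell^*=O(\log p)$.

### 3.2 Random regular graphs

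**Theorem 2.** *Fix $d\ge3$. Draw the graph uniformly among all directed graphs in which every variable has $d$ parents and $d$ children.*

1. *With probability tending to one as $p\to\infty$, we have $\ell^*\le C\log p$ simultaneously for all $K$ with $|K|\ge d+1$, except for the sets that consist of one variable and its $d$ children. For any such graph and $K$, under the other assumptions of Theorem 1, $n\ge p^C$ samples recover the network to accuracy $1/p$ with probability at least $1-2/p$.*
2. *If $|K|<d$, then no unperturbed variable has an identifiable coefficient vector, even if the graph is known.*

The first part applies to every set of $d+2$ targets. Take, for example, $d=3$ and weights uniform on $[-0.3,0.3]$. Perturbing any five variables then determines the equations of the other $p-5$ with probability tending to one.

## 4 Randomly chosen targets

We now drop the randomness of the weights and allow the number of parents to vary.

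### 4.1 Stable tree-like networks

Let $\mathrm{An}_L(U)$ be the set of variables with a directed path of length at most $L$ into $U$. It contains $U$. For $L\ge1$, let $H_L(U)$ be the graph on $\mathrm{An}_L(U)$ formed by all edges that point into $\mathrm{An}_{L-1}(U)$. Its *excess* $\mathrm{ex}_L(U)$ is its number of edges minus its number of vertices. A forest has negative excess.

**Assumption 2.** There are constants $0<a\le\rho<1$ and $\gamma>0$ such that:

(a) every variable has at most $d$ parents and $d$ children, and $a\le|A_{ji}|\le\rho$ on all edges;

(b) $\|A^s\|\le C_0\rho^s$ for all integers $s\ge0$;

(c) $\mathrm{ex}_L(U)\le|U|/8$ for all nonempty $U$ and all integers $1\le L\le\gamma\log(p/|U|)$.

Part (b) says that the equilibrium is exponentially stable. Part (c) is what we mean by tree-like, and Section 4.4 verifies it for random graphs.

A variable is *exceptional* if it has fewer than two parents or lies on a cycle of length at most $3d+3$. Here directions are ignored, and two opposite edges count as a cycle. Some condition on the number of parents is needed: an unperturbed variable with a single parent can be replaced by that parent in any invariant equation.

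### 4.2 Finite-sample bound

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Let $K$ be the union of the exceptional variables and a uniformly random set of $k\ge C\log p$ variables. Put $b=\log(2/a^2)/\log(3/2)$ and suppose that*

$$\Delta:=C\Big(\frac{p\log p}{k}\Big)^b\sqrt{\frac{\log p}{n}}\le1 .$$

*Then, with probability at least $1-2/p$, the estimator recovers the network to accuracy $\Delta$.*

No faithfulness or genericity is assumed. With $k\asymp\log p$ the required sample size is polynomial in $p$. If any fixed fraction of the variables is perturbed, it is polynomial in $\log p$.

### 4.3 The trade-off between targets and samples

The weight of a directed path is the product of the absolute weights of its edges. Let $I_j(\theta)$ consist of $j$ and all variables that have a path to $j$ of weight at least $\theta$.

**Definition 2.** A sequence of networks with $p\to\infty$ has *exponent* $\alpha>0$ if there is $\kappa_0>0$ such that, for each $\kappa\in(0,\kappa_0)$,

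$$|I_j(p^{-\kappa})|=p^{\alpha\kappa+o(1)}\quad\text{uniformly in }j.$$

**Theorem 4.** *Consider a sequence of networks with exponent $\alpha$ that satisfy Assumption 2 and have no exceptional variables. Let $K$ be a uniformly random set of $k$ variables, and fix $\varepsilon>0$.*

1. *Suppose that Assumption 1 holds, that $k\ge C\log p$, and that*
$$\Delta:=p^{\varepsilon}(p/k)^{1/\alpha}n^{-1/2}\le1 .$$
*Then the estimator recovers the network to accuracy $\Delta$ with probability tending to one.*

2. *Let $X^0\sim\mathcal N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/C_0,C_0]$. Let $\delta_K$ be standard Gaussian and independent of $\eta$. For each $p$ fix any $i\ne j$ and any $t$ with*
$$|t|\le\min\big\{(2\|B\|)^{-1},\ p^{-\varepsilon}(p/k)^{1/\alpha}n^{-1/2}\big\}.$$
*Then there is a Gaussian model, with $A_{ji}$ replaced by $A_{ji}+t$ and all other coefficients unchanged, whose data distribution is at total variation distance $o(1)$ from the true one. This holds even if $K$ and the values of $\delta$ are observed.*

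Suppose that $i$ is a parent of $j$ and that $|t|$ is below a small constant. Then the second model has the same graph and exponent, and it satisfies Assumptions 1 and 2 with adjusted constants. Thus $(p/k)^{1/\alpha}n^{-1/2}$ is the optimal rate up to a factor $p^{o(1)}$.

The lower bound has a simple cause. Below the threshold, the combined effect of all targets on a given variable is too small to be detected. Part 1 shows that this is the only obstacle, up to $p^{o(1)}$.

### 4.4 Behavior of the assumptions

**Proposition 3.** *Draw a directed graph uniformly among those with prescribed in- and out-degrees, where all degrees are at most $d$ and there are at least $p$ edges. For some $\gamma=\gamma(d)>0$, with probability tending to one, the graph and all graphs obtained from it by deleting edges satisfy Assumption 2(c).*

By the usual Poisson approximation for cycle counts (see Wormald, 1999), a random regular directed graph has no cycle of length at most $3d+3$ with probability bounded away from zero. Proposition 3 therefore also holds for random regular graphs conditioned to have no exceptional variables.

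**Proposition 4.** *Consider a sequence of graphs that satisfy Assumption 2(c) and in which every variable has at least two parents. Let the weights satisfy Assumption 2(a). Suppose that the rows of $(|A_{ji}|)$ are independent, possibly deterministic, and that*

$$\mathbb E\sum_i|A_{ji}|^\alpha=1\quad\text{for all }j. \tag{2}$$

*Then the sequence has exponent $\alpha$ almost surely.*

For $d$ parents and i.i.d. weights $\xi$, equation (2) reads $d\,\mathbb E|\xi|^\alpha=1$. Stability is automatic if $|\xi|\le\rho/d$. For $d=3$ and weights $\pm0.3$ we obtain $2/\alpha\approx2.19$.

Every $\alpha\in(0,2)$ occurs. The adjacency matrix of a $d$-regular directed graph can be given signs so that its norm is at most $2\sqrt{d-1}$ (Marcus et al., 2015, applied to the associated bipartite graph). With these signs and magnitudes $d^{-1/\alpha}$, equation (2) holds and $\|A\|<1$ for large $d$.

## 5 Practical considerations

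**Equations of the targets.** One experiment does not reveal the equations of its own targets. A second experiment with disjoint targets supplies them, in Theorem 2 and, if no variable is exceptional, in Theorems 3 and 4. Then $\|\hat A-A\|\le d\Delta$, and hence $\|(\mathrm{Id}-\hat A)^{-1}-B\|\le C\Delta$ for small $\Delta$. This predicts the response to a shift of any variable. Under Theorem 2, a total of $2d+4$ targets is enough.

**Errors-in-variables.** Suppose that we observe $X^e+\zeta$, where $\zeta$ is centered, sub-Gaussian, independent of $(\eta,\delta)$ and has the same law in both environments. This replaces $\eta$ by $\eta+(\mathrm{Id}-A)\zeta$, so the recovery guarantees still apply.

**Scaling.** Step 3 of the estimator tells a variable from its parents by the bound $|A_{ji}|\le\rho<1$. The variables must be measured in units in which this bound holds.

## 6 Discussion

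Without sparsity, identification under hidden confounding requires interventions on all predictors. In the networks studied here, an intervention spreads through the graph and acts as an instrument for equations far from its targets. Few targets then suffice. The cost appears in the sample size, and Theorem 4 determines its exponent.

The results have limits. Theorems 2–4 exclude hubs, and in Theorem 3 variables on short cycles must be perturbed. Real gene networks have both features. The sample bound of Theorem 2 is polynomial but far from sharp. The running time is polynomial only for fixed $d$, and we do not know whether this can be avoided.

## 7 Appendix

### 7.1 Proofs for Section 2

#### 7.1.1 Proof of Proposition 1

Let $\beta$ be a solution. The true coefficient vector is feasible, so $\|\beta\|_1<1$. Suppose that $\beta_i\ne0$ for some $i\notin K$. Since $Gr_i=0$, the vector $\beta'$ defined by

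$$e_j-\beta'=\frac{e_j-\beta+\beta_ir_i}{1-\beta_iA_{ij}}$$

is feasible. Put $u=|\beta_iA_{ij}|$ and $s=\sum_l|A_{il}|<1$. Then

$$\|\beta'\|_1\le\frac{\|\beta\|_1-(1-s)|\beta_i|-u}{1-u}<\frac{\|\beta\|_1-u}{1-u}\le\|\beta\|_1 ,$$

a contradiction. ∎

#### 7.1.2 Proof of Proposition 2

Fix a set $T$ of size $d+1$ containing the support of $w$. The set $\{l:c_l\ge\tau\}$ is cut out of the $p$ points $B_{T,l}\in\mathbb R^{d+1}$ by a half-space. Half-spaces in $\mathbb R^{d+1}$ have VC dimension $d+2$, so Sauer's lemma leaves at most $(p+1)^{d+2}$ possibilities. The same holds for $\{l:c_l\le-\tau\}$.

Hence there are at most $(p+1)^{3d+5}$ sets $S(\tau)$ in total. A fixed set of size at least $m$ is missed by $K$ with probability at most $e^{-km/p}=(p+1)^{-3d-6}$. A union bound finishes the proof. ∎

#### 7.1.3 Two lemmas on the estimator

**Lemma 1.** *Suppose that Assumption 1 holds, that $|A_{ji}|\le1$ for all $i,j$, and that $n\ge\log p$. With probability at least $1-1/p$, every $F_j$ with $j\notin K$ passes, and for every passing $T$ the vector $w=\hat w^T$ satisfies*

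$$\max_{l\in K}|c_l|<\tau_0:=3(d+1)C_0\lambda .$$

*Proof.* Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality and a union bound, all entries of $\hat G-G$ are at most $\lambda/(d+1)$ in absolute value, with the stated probability.

On this event $\|\hat Gr_j\|_\infty\le\lambda$ for $j\notin K$. Also, $\|G\hat w^T\|_\infty\le2\lambda$ for passing $T$. By (1), $\|\Gamma c\|_\infty\le2(d+1)\lambda$. Now apply the bound on $\Gamma_{K,K}^{-1}$. ∎

**Lemma 2.** *Let $|A_{ji}|\le\rho$ for all $i$. Suppose that $\|w\|_\infty=1$ and $\|w-tr_j\|_\infty\le\zeta<(1-\rho)/2$ for some real $t$. Then $j$ is the only index at which $w$ has absolute value one, and $\|w/w_j-r_j\|_\infty\le2\zeta$.*

*Proof.* We have $|t-w_j|\le\zeta$, so $|t|\le1+\zeta$. For $i\neq j$ this gives $|w_i|\le\rho(1+\zeta)+\zeta<1$. Hence $|w_j|=1$, and $\|w-w_jr_j\|_\infty\le2\zeta$. ∎

### 7.2 Proofs for Section 3

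#### 7.2.1 Proof of Theorem 1

Fix $T$ with $|T|\le d+1$ and $\ell=\ell(T)<\infty$. Take disjoint paths attaining $\ell$, with starting set $K'\subseteq K$ and vertex set $W$. Put

$$Q=\det(\mathrm{Id}-A)_{K'^c,T^c},\qquad Q_0=\det(\mathrm{Id}-A)_{W^c,W^c}.$$

Since $\|A\|<1$, we have $Q_0\ne0$. Jacobi's formula for the minors of an inverse, used twice, gives

$$|\det B_{T,K'}|=|Q/Q_0|\cdot|\det B_{W,W}| .$$

The inverse of $B_{W,W}$ is the Schur complement

$$\mathrm{Id}-A_{W,W}-A_{W,W^c}(\mathrm{Id}-A_{W^c,W^c})^{-1}A_{W^c,W},$$

whose norm is at most $1/(1-\rho)$. So $|\det B_{W,W}|\ge(1-\rho)^{\ell+d+1}$.

The $\ell$ path edges match the rows $W\setminus K'$ with the columns $W\setminus T$. Thus $Q$ is affine in each of their weights, and the coefficient of their product is $\pm Q_0$, which depends only on other weights.

If $\xi$ has density at most $C_0$, then $\mathbb E|\xi-x|^{-1/2}\le1+4C_0$ for every real $x$. Integrating out the path weights one at a time yields

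$$\mathbb E|Q/Q_0|^{-1/2}\le(1+4C_0)^\ell .$$

By Markov's inequality, $|Q/Q_0|\ge p^{-2d-4}(1+4C_0)^{-2\ell}$ except with probability $p^{-d-2}$.

There are at most $p^{d+1}$ sets $T$, and all singular values of $B_{T,K'}$ are at most $1/(1-\rho)$. Hence, with probability at least $1-1/p$,

$$\max_{l\in K}|c_l|\ge\sigma\|w\|_\infty,\qquad\sigma=C^{-1}p^{-2d-4}e^{-C\ell^*}, \tag{3}$$

for all $w$ supported in a set of size at most $d+1$ that is not the family of an unperturbed variable.

If the constant in the theorem is large, then $\Delta\le1$ implies $n\ge\log p$ and $\zeta:=\tau_0/\sigma<(1-\rho)\Delta/2$. By Lemma 1 and (3), the passing sets are exactly the $F_j$ with $j\notin K$. They have equal size, so all are kept.

Let $w=\hat w^{F_j}$. The vector $w-w_jr_j$ is supported in $\mathrm{pa}(j)$, and its image under $B^t$ agrees with $c$ on $K$. By (3), its sup-norm is at most $\zeta$. Lemma 2 completes the proof. ∎

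#### 7.2.2 Proof of Theorem 2

**Expansion.** The biadjacency matrix of a uniform $d$-regular bipartite graph has second singular value at most $2\sqrt{d-1}+o(1)$ with probability tending to one (Brito et al., 2022). Our adjacency matrix is such a matrix conditioned on a zero diagonal, an event whose probability is bounded away from zero.

Since $2\sqrt{d-1}<d$, the expander mixing lemma gives a constant $h>0$ with the following property. Every set $S$ with $|S|\le p/2$ has at least $h|S|$ parents outside $S$ and at least $h|S|$ children outside $S$.

Now apply Proposition 3, which is proved independently below, to the graph and its reverse with $L=1$. A set $S$ of bounded size has at least $(d-9/8)|S|$ outside parents, and at least that many outside children. This exceeds $d$ when $|S|\ge2$. Together:

(E) A nonempty set of size at most $p/2$ that has at most $d$ outside parents, or at most $d$ outside children, is a singleton.

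**Existence of paths.** Let $|T|\le d+1\le|K|$ and $\ell(T)=\infty$. By Menger's theorem, some set $Z$ with $|Z|<|T|$ meets all paths from $K$ to $T$. Let $S$ consist of the variables that reach $T$ by a path avoiding $Z$, and let $S'$ be the complement of $S\cup Z$.

Then $S\supseteq T\setminus Z$ and $S'\supseteq K\setminus Z$ are nonempty, and $S\cap K=\emptyset$. All outside parents of $S$ and all outside children of $S'$ lie in $Z$. By (E), one of the two sets is a singleton.

- If $S=\{j\}$, then $Z=\mathrm{pa}(j)$ and $T=F_j$ with $j\notin K$.
- If $S'=\{z\}$, then $K$ consists of $z$ and its children.

So $\ell^*<\infty$ for all admissible $K$.

**Length of paths.** Let $\ell(T)<\infty$. Split each variable into an entry node and an exit node, joined by an arc of capacity one. Attach a source to $K$ and a sink to $T$. Suppose that we have fewer than $|T|$ disjoint paths from $K$ into $T$, with vertex set $W$. The corresponding flow has an augmenting path. Let $\Lambda$ be the length of a shortest one.

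Let $V_s$ be the set of variables outside $W$ whose entry node is within distance $s$ of the source in the residual network. For $s<\Lambda$, more than $s$ nodes are within that distance, so $|V_s|\ge s/2-|W|$. Every child of a variable in $V_s$ belongs to $W\cup V_{s+2}$. Therefore

$$|V_{s+2}|\ge(1+h/2)|V_s|\qquad\text{whenever }2|W|/h\le|V_s|\le p/2 .$$

After $C(|W|+\log p)$ steps we have either reached the sink or obtained $|V_s|>p/2$. The same holds backwards from the sink. Two sets of size greater than $p/2$ intersect, so $\Lambda\le C(|W|+\log p)$.

Augmenting gives a system with one more path and at most $|W|+\Lambda$ vertices. We start from $W=\emptyset$ and augment at most $d+1$ times, so $\ell(T)\le C\log p$. Theorem 1 now gives part 1.

**Part 2.** Let $j\notin K$. As $|K|<d$, there is $v\ne0$ supported in $\mathrm{pa}(j)$ with $v^tB_{\bullet,K}=0$. For small $s$, put $A'=A+s\,e_jv^t$ and $\eta'=(\mathrm{Id}-A')B\eta$. Then $(\mathrm{Id}-A')B\delta=\delta$, so $(A',\eta',\delta)$ generates the same two distributions. ∎

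### 7.3 Proofs for Section 4

#### 7.3.1 Three lemmas on total effects

In this subsection Assumption 2 is in force. Fix a sparse $w\neq0$ with support $T$, and a level $\tau>0$. Put

$$N(\tau)=|S(\tau)|,\qquad U=S(\tau)\cup T,\qquad u=|U| .$$

We write $c\,1_V$ for the vector $c$ with its entries outside $V$ set to zero. The identity $c=w+A^tc$ reads

$$c_z=w_z+\sum_{j:\,z\to j}A_{jz}c_j. \tag{4}$$

**Lemma 3.** *For every $L\ge0$, $\ \|c\,1_{\mathrm{An}_L(U)^c}\|\le C_1\rho^L\tau\sqrt u$.*

*Proof.* Let

$$v=(\mathrm{Id}-A^t)(c1_{U^c})=w-(\mathrm{Id}-A^t)(c1_U).$$

The first expression shows that $\|v\|_\infty\le(d+1)\tau$. The second shows that $v$ is supported in $\mathrm{An}_1(U)$. So $\|v\|\le(d+1)^{3/2}\tau\sqrt u$.

Now $c1_{U^c}=\sum_{s\ge0}(A^t)^sv$, and the $s$-th term is supported in $\mathrm{An}_{s+1}(U)$. Only terms with $s\ge L$ contribute outside $\mathrm{An}_L(U)$. Sum their norms using Assumption 2(b). ∎

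Next we approximate $c$ by propagation along a forest. Let $L\ge1$ and $H=H_L(U)$. A *root set* is a set $R\subseteq\mathrm{An}_L(U)$ that contains $U$ and every vertex with at least two outgoing edges in $H$.

Each $z\in\mathrm{An}_L(U)\setminus R$ has exactly one outgoing edge $z\to z^+$ in $H$, and $z^+$ is one step closer to $U$. These edges form a forest whose paths end in $R$. Define $\hat c$ by

$$\hat c_z=c_z\ \text{ on }R,\qquad\hat c_z=A_{z^+z}\hat c_{z^+}\ \text{ on }\mathrm{An}_L(U)\setminus R,\qquad\hat c_z=0\ \text{ elsewhere}.$$

Also put $g=A^t(c1_{\mathrm{An}_{L-1}(U)^c})$. This is the contribution to (4) of the edges outside $H$.

**Lemma 4.** *There is $C_2\ge1$ such that, for every root set, both $\|g\|$ and $\|c-\hat c\|$ are at most $C_2\rho^L\tau\sqrt u$.*

*Proof.* Lemma 3 bounds $\|g\|$, and it bounds the part of $c-\hat c$ outside $\mathrm{An}_L(U)$. Let $y$ be the part inside. Let $M$ be the matrix that keeps only the entries $A_{z^+z}$ of $A$. By (4),

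$$y=M^ty+g1_{\mathrm{An}_L(U)\setminus R}.$$

Since $M$ is nilpotent, $\|y\|\le\|g\|\sum_s\|M^s\|$. It remains to show that $\|M^s\|\le\|A^s\|$.

Each column of $M^s$ has at most one nonzero entry. Its rows are therefore orthogonal, and its norm is the largest norm of a row. Suppose that $(M^s)_{xz}\ne0$. Then $x$ is $s$ steps closer to $U$ than $z$. Any walk of length $s$ from $z$ to $x$ must approach $U$ at every step. It thus lies in $H$ and coincides with the forest path. Hence $(M^s)_{xz}=(A^s)_{xz}$, and each row of $M^s$ has norm at most $\|A^s\|$. ∎

**Lemma 5.** *There is a constant $C_3$ such that the following holds whenever $0<\theta\le1$ and $u\le p(\theta/2)^{C_3}$.*

1. *Suppose that $N(\tau)\ge N_0:=18(d+1)$ and that all variables in $S(\tau)$ have at least two parents. Then $S(a\theta\tau/2)$ contains at least $N(\tau)/2$ pairwise disjoint sets of the form $I_z(\theta)$.*
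2. *In all cases, $N(\theta\tau)\le(d+3)\,u\,\max_j|I_j(\theta/2)|$.*

*Proof.* Let $L$ be the least integer with $C_2\rho^L\le a\theta/8$. Then $1\le L\le C\log(2/\theta)$, so Assumption 2(c) applies to $U$ and $L$ if $C_3$ is large.

Call $z$ *inaccurate* if $|c_z-\hat c_z|\ge a\theta\tau/2$. By Lemma 4, for any root set, at most $u/16$ vertices are inaccurate. Also, at most $u/64$ vertices have $|g_z|\ge\tau$.

Write $\deg z$ for the out-degree in $H$, and put

$$x_1=\sum_{z\in U}\deg z,\qquad x_2=\sum_{z\in\mathrm{An}_L(U)\setminus U}(\deg z-1).$$

Then $x_1+x_2=\mathrm{ex}_L(U)+u\le9u/8$.

*Part 1.* Take the smallest root set $R$. If $z\in U\setminus T$ has $\deg z=0$, then $|g_z|=|c_z|\ge\tau$ by (4). Hence $x_1\ge u-|T|-u/64$. The number of edges of $H$ that start in $R$ is therefore at most

$$x_1+2x_2\le\tfrac94u-x_1\le\tfrac{81}{64}u+|T|. \tag{5}$$

There are at least $2N(\tau)$ edges $z\to l$ with $l\in S(\tau)$. If $z\notin R$, the *branch* of such an edge is the set of vertices whose forest path contains $z$. Branches are disjoint from each other and from $R$. Discard the edge $z\to l$ in any of three cases:

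- $z\in R$;
- some edge of $H$ leads from $R$ into its branch;
- its branch contains an inaccurate vertex.

In the first two cases, different discarded edges account for different edges in (5). In the third case they account for different inaccurate vertices. Since $u\le N(\tau)+d+1$, the number of remaining edges is at least

$$2N(\tau)-\tfrac{85}{64}u-|T|\ge\tfrac{43}{64}N(\tau)-3(d+1)\ge N(\tau)/2 .$$

Let $z\to l$ be a remaining edge and let $y\in I_z(\theta)$. A path from $y$ to $z$ of weight at least $\theta$ has length at most $L-1$, because $\rho^L<\theta$. So its edges belong to $H$. No edge of $H$ leads from $R$ into the branch. Going backwards from $z$, we conclude that the path is a forest path within the branch.

Hence $|\hat c_y|\ge\theta a\tau$. Since $y$ is not inaccurate, $|c_y|\ge a\theta\tau/2$. Thus $I_z(\theta)$ is contained in the branch and in $S(a\theta\tau/2)$.

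*Part 2.* Add $\mathrm{An}_1(U)$ to the smallest root set. Then $|R|\le(d+1)u+9u/8$. The forest path of a vertex $z\notin R$ now ends at a root $x\notin U$, so $|c_x|<\tau$.

If $z\in S(\theta\tau)$ is not inaccurate, then $|\hat c_z|\ge\theta\tau/2$. So either $z\in R$, or $z\in I_x(\theta/2)$ for its root $x$. It follows that

$$N(\theta\tau)\le|R|\max_j|I_j(\theta/2)|+u/16 .\qquad∎$$

#### 7.3.2 Proof of Theorem 3

We work on the events of Proposition 2 and Lemma 1. Since $p\ge k\ge C\log p$, we may assume that $p$ is larger than any given constant and that $m+d+1\le p(a/2)^{C_3}$.

Let $T$ be a passing set and $w=\hat w^T$. For every $\tau\ge\tau_0$, the set $S(\tau)$ misses $K$. It therefore has fewer than $m$ elements, and none of them is exceptional.

**Step 1: few total effects are large.** If $z$ is not exceptional, then $|I_z(a)|\ge3$. Lemma 5 with $\theta=a$ gives

$$N(a^2\tau/2)\ge\tfrac32N(\tau)\qquad\text{if }N(\tau)\ge N_0\text{ and }a^2\tau/2\ge\tau_0. \tag{6}$$

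Let $J=\lceil\log m/\log(3/2)\rceil$ and $\tau_1=(2/a^2)^J\tau_0\le Cm^b\tau_0$. If $N(\tau_1)\ge N_0$, then $J$ applications of (6) would give $N(\tau_0)\ge m$. Hence

$$N(\tau_1)<N_0. \tag{7}$$

The remaining steps work for any $\tau_1\ge\tau_0$ that satisfies (7) for all passing sets. Put $D=(d+1)/a$ and $\zeta=(d+1)D^{N_0}\tau_1$. We show that the network is recovered to accuracy $2\zeta$ if $\zeta<(1-\rho)/2$. This implies the theorem.

**Step 2: reduction to a few true equations.** By (7), there is $s<N_0$ with $S(D^s\tau_1)=S(D^{s+1}\tau_1)$. Call this set $S$, and put $\sigma=D^s\tau_1$. Then $|c_l|\ge D\sigma$ on $S$ and $|c_l|<\sigma$ off $S$. Each variable lies in at most $d+1$ families, so (1) gives

$$\Big\|w-\sum_{l\in S}c_lr_l\Big\|_\infty\le(d+1)\sigma\le\zeta. \tag{8}$$

In particular $S\ne\emptyset$. Call a variable *private* if it belongs to exactly one $F_l$ with $l\in S$. A private variable $x$ has $|w_x|\ge aD\sigma-d\sigma>0$, and so lies in $T$.

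**Step 3: counting private variables.** The graph $H_1(S)$ has vertex set $\bigcup_{l\in S}F_l$ and has $\sum_{l\in S}(|F_l|-1)$ edges. The number $P$ of private variables therefore satisfies

$$P\ge2\Big|\bigcup_{l\in S}F_l\Big|-\sum_{l\in S}|F_l|=\sum_{l\in S}(|F_l|-2)-2\,\mathrm{ex}_1(S). \tag{9}$$

Since $|F_l|\ge3$, Assumption 2(c) gives $3|S|/4\le P\le d+1$.

Every edge of $H_1(S)$ ends in $S$. A cycle in this graph would thus meet $S$ and have length at most $2|S|\le3d+3$. No variable in $S$ is exceptional, so $H_1(S)$ is a forest, and (9) improves to

$$P\ge2+\sum_{l\in S}(|F_l|-2).$$

There are two cases.

- If $S=\{l\}$, then $F_l\subseteq T$.
- If $|S|\ge2$, then $|T|\ge P>|F_l|$ for all $l\in S$. Moreover $P>|S|$, so some $F_l$ with $l\in S$ shares at least two variables with $T$.

Similarly, $H_1(\{j,l\})$ is a forest for distinct $j,l\notin K$. Counting its vertices and edges shows that $|F_j\cap F_l|\le1$.

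**Step 4: the output.** By Step 3, a passing set that is not the family of an unperturbed variable shares two variables with a strictly smaller such family. These families all pass, and any two share at most one variable. By induction on the size, the kept sets are exactly the $F_j$ with $j\notin K$.

For $T=F_j$, the second case of Step 3 is impossible, and the first forces $S=\{j\}$. Now apply (8) and Lemma 2. ∎

#### 7.3.3 Proof of Theorem 4

**Part 1.** We improve Step 1 of the preceding proof. Fix $\varepsilon'\in(0,1)$ and put

$$J'=\lceil\varepsilon'\log p/\log(3/2)\rceil,\qquad\tau'=(2/a^2)^{J'}\tau_0\le Cp^{b\varepsilon'}\tau_0 .$$

By (6), $N(\tau')\le\max\{N_0,p^{1-\varepsilon'}\}$.

Choose $0<\kappa<\min\{\kappa_0,\varepsilon'/C_3\}$ and $\theta=p^{-\kappa}$. For large $p$, Lemma 5 applies at all levels $\tau\ge\tau'$. It gives

$$N(a\theta\tau/2)\ge p^{\alpha\kappa-o(1)}N(\tau)\qquad\text{if }N(\tau)\ge N_0,$$

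where the $o(1)$ term does not depend on $w$.

Let $J=\lfloor\log m/(\alpha\kappa\log p)\rfloor+2$, which is bounded, and let $\tau_1=(2/(a\theta))^J\tau'$. If $N(\tau_1)\ge N_0$, then $N(\tau')\ge p^{\alpha\kappa J-o(1)}>m$, which is impossible. So (7) holds with

$$\tau_1=O\big(m^{1/\alpha}p^{2\kappa+b\varepsilon'}\tau_0\big).$$

Take $\varepsilon'$ and $\kappa$ so small that $2\kappa+b\varepsilon'<\varepsilon$. Then $\zeta=o(\Delta)$, and Steps 2–4 give the result.

**Part 2.** We first show that, with probability tending to one,

$$\|B_{i,K}\|\le(k/p)^{1/\alpha}p^{\varepsilon/2}. \tag{10}$$

Since $\|B\|$ is bounded, this is trivial for large $p$ if $p/k<p^{\alpha\varepsilon/4}$. Otherwise take $w=e_i$, so that $c$ is the $i$-th row of $B$. Choose $0<\kappa<\min\{\kappa_0,\ \varepsilon/4,\ \alpha\varepsilon/(4C_3)\}$ and put

$$\theta=2p^{-\kappa},\qquad\sigma_s=(\|B\|+1)\theta^s,\qquad U_s=S(\sigma_s)\cup\{i\}.$$

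Let $J\ge0$ be the largest integer with $p^{\alpha\kappa J}\le(p/k)p^{-\alpha\varepsilon/4}$. It is bounded.

We have $|U_0|=1$. Part 2 of Lemma 5 and induction give $|U_s|\le p^{\alpha\kappa s+o(1)}$ for $s\le J$. The lemma applies at each step because this bound is at most $p^{1-C_3\kappa}$ for large $p$.

Thus $|U_J|=o(p/k)$, and $K$ misses $U_J$ with probability tending to one. By Lemma 3 with $L=0$,

$$\mathbb E\|c1_{K\setminus U_J}\|^2\le\frac kp\,C_1^2\sigma_J^2|U_J|=o(\sigma_J^2).$$

Maximality of $J$ gives $\sigma_J=O\big((k/p)^{1/\alpha}p^{\varepsilon/4+\kappa}\big)$. This proves (10).

Now let $A'$ be $A$ with $t$ added to the entry $(j,i)$. Put $B'=(\mathrm{Id}-A')^{-1}$ and $\eta'=(\mathrm{Id}-A')B\eta$. Then $\|B'\|\le2\|B\|$, and both models have $X^0\sim\mathcal N(0,\Sigma)$.

Given $\delta$, the vector $X^1$ is Gaussian with covariance $\Sigma$ in both models. The two means differ by

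$$(B'-B)\delta=t\,(B\delta)_i\,B'e_j .$$

Given $K$, the Kullback–Leibler divergence between the two data distributions, including the values of $\delta$, is therefore at most $Cnt^2\|B_{i,K}\|^2$. On the event (10) this is at most $Cp^{-\varepsilon}$. Pinsker's inequality completes the proof. ∎

For the remark after the theorem, expanding the power gives $\|A'^s\|\le C_0(\rho+C_0|t|)^s$. A path uses the modified edge at most once, so path weights change by a bounded factor and the exponent is preserved.

#### 7.3.4 Proof of Proposition 3

Generate the graph by matching incoming and outgoing half-edges uniformly at random. For bounded degrees the result is simple with probability bounded away from zero, so it suffices to treat this model.

The excess does not increase when edges are deleted or $L$ is lowered, because every vertex that leaves $H_L(U)$ takes an outgoing edge with it. So we only consider the full graph, sets of size $u\le e^{-1/\gamma}p$, and $L=\lfloor\gamma\log(p/u)\rfloor$. We take $\gamma$ so small that $d^{2L}\le(p/u)^{1/18}$.

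Reveal the edges of $H_L(U)$ in breadth-first order. There are at most $2ud^L$ steps, which is at most $p/2$ for small $\gamma$. Each step meets a vertex that is already known with conditional probability at most $6ud^{L+1}/p$. The number of such steps equals $\mathrm{ex}_L(U)+u$. By the binomial tail bound, for small $\gamma$,

$$\mathbb P\big[\mathrm{ex}_L(U)>u/8\big]\le\big(12e\,d^{2L+1}u/p\big)^{9u/8}\le\big(C(u/p)^{17/16}\big)^u,$$

where $C$ depends only on $d$.

There are at most $(ep/u)^u$ sets of size $u$. The failure probability is thus at most

$$\sum_{1\le u\le e^{-1/\gamma}p}\big(eC(u/p)^{1/16}\big)^u .$$

For small $\gamma$ each term is at most $2^{-u}$, and each term tends to zero. So the sum tends to zero. ∎

#### 7.3.5 Proof of Proposition 4

**Trees.** Consider the tree of all backward walks from $j$, with an independent copy of the appropriate row at each node. The weight of a node is the weight of its walk. For $\theta\le1$, let $Z_j(\theta)$ be the number of nodes of weight at least $\theta$.

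Grow the tree level by level, expanding only nodes of weight at least $\theta$. Let $M_s$ be the sum of the $\alpha$-th powers of the leaf weights after $s$ levels. By (2), this is a martingale with mean one.

Given the past, $M_{s+1}-M_s$ is a sum of independent centered terms whose squared ranges add up to at most $C\rho^{\alpha s}M_s$. For $q\ge2$, Hoeffding's inequality and $\|M_s\|_{L^q}\ge1$ give

$$\|M_{s+1}\|_{L^q}\le\big(1+C_q\rho^{\alpha s/2}\big)\|M_s\|_{L^q}.$$

So every moment of the final value $M_\infty$ is bounded, uniformly in $j$ and $\theta$.

The final leaves have weights in $[a\theta,\theta)$, and their number lies between $Z_j(\theta)$ and $dZ_j(\theta)$. Hence

$$(a\theta)^\alpha Z_j(\theta)\le M_\infty\le d\,\theta^\alpha Z_j(\theta).$$

Fix $\varepsilon>0$. Markov's inequality with large $q$ gives $Z_j(\theta)\le p^\varepsilon\theta^{-\alpha}$ except with probability $O(p^{-3})$.

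The Paley–Zygmund inequality gives $Z_j(\theta)\ge\theta^{-\alpha}/(2d)$ with probability bounded away from zero. To amplify this, let $s$ be the least integer with $2^s\ge(\log p)^2$. At depth $s$ there are at least $(\log p)^2$ independent subtrees, whose roots have weight at least $a^s=p^{-o(1)}$. So for $\theta\le a^s$ and large $p$, we have $Z_j(\theta)\ge p^{-\varepsilon}\theta^{-\alpha}$ except with probability $O(p^{-3})$.

**The graph.** Let $L=\lfloor\gamma\log p\rfloor$ and $\theta=p^{-\kappa}$, where $0<\kappa<\kappa_0:=\gamma\log(1/\rho)$. For large $p$, paths of weight at least $\theta$ have length less than $L$. By Assumption 2(c), $H_L(\{j\})$ consists of a breadth-first tree and at most one further edge $y\to y'$.

A path to $j$ either stays in this tree or begins with a tree path to $y$. Hence $|I_j(\theta)|$ is at most the sum of two variables that are stochastically dominated by $Z_j(\theta)$ and $Z_y(\theta)$.

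In the other direction, $j$ has a parent $z$ whose subtree does not contain $y'$. This subtree is the full tree of backward walks from $z$ up to depth $L-1$. So $|I_j(\theta)|$ stochastically dominates $Z_z(\theta/a)$.

A union bound over $j$ and the Borel–Cantelli lemma give the claim for rational $\kappa$. Monotonicity in $\kappa$ extends it to all $\kappa\in(0,\kappa_0)$. ∎
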